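\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ve}[1]{{\mathbf #1}}
\DeclareMathOperator{\tow}{tow}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt} \setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Nash-equilibria and improvement paths of non-elementary length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Hemmecke, Onn and Weismantel find Nash-equilibria of integer programming games by moving groups of players along Graver basis elements. We show that these groups have to be large. For every large $n$ and all sufficiently large $N$, we construct a game with $n$ elements, $N$ players, $0/1$ strategies and convex costs, and a profile from which every selfish improvement path to an equilibrium has length at least $N$ times a tower of twos of height $\Omega(n)$. The factor stays non-elementary if $2^{cn/\log^* n}$ players may move together, whereas groups of $(2n+1)^n$ players need at most $N$ moves. For $n\geq C\log^*N$ and $N\geq n^C$, the construction forces $N^{\Omega(n)}$ selfish moves, which is optimal up to the constant in the exponent.
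\end{abstract}

\section{A class of improvement paths}

Let $N$ players share $n$ elements. Player $i$ picks a strategy $\ve x^i$ from a given nonempty subset of $\{0,1\}^n$. The tuple of these strategies is a \emph{profile}, and $\ve y=\sum_i\ve x^i$ is its \emph{load}. Element $j$ has a nondecreasing convex cost function $c_j:\R_+\rightarrow\R_+$, and the provider of the elements pays
\[
\Phi=c(\ve y)=\sum_{j=1}^n c_j(y_j).
\]
As in \cite{HOW}, each player is charged the amount by which $\Phi$ would fall without him. Throughout, \emph{game} refers to this situation. These are the congestion games of Rosenthal \cite{Rosenthal} with nonnegative, nondecreasing delays $c_j(y)-c_j(y-1)$.

They are also games of \cite{HOW} with a single type of player and no coupling constraint. To see this, add a $0/1$ variable $w_{\ve s}$ of unit cost for each $\ve s\in\{0,1\}^n$, impose $\sum w_{\ve s}=1$ and $\ve x=\sum w_{\ve s}\ve s$, and let the upper bounds of a player exclude the strategies that he does not have. The resulting matrix depends only on $n$.

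A \emph{$q$-move} is a change of strategy by at most $q$ players that strictly lowers $\Phi$. The $1$-moves are exactly the selfish improvements, and a \emph{Nash-equilibrium} is a profile without $1$-moves. A \emph{$q$-path} is a sequence of $q$-moves that ends in a Nash-equilibrium. Since no load can occur twice, it has fewer than $(N+1)^n$ moves.

For fixed matrices, Theorem 3 of \cite{HOW} computes an equilibrium in polynomial time by Graver basis augmentation. Later $N$-fold algorithms \cite{EHK,EHKKLO} have a running time whose exponent does not depend on the matrices, and whose leading factor is $2^{n^{O(1)}}$ in our situation. In terms of paths, the method gives the following standard fact.

\begin{theorem}\label{Theorem: Graver}
Let $q\geq(2n+1)^n$. From every profile of every game there is a $q$-path on which each player changes his strategy at most once.
\end{theorem}

\boproof Fix a profile $(\bar{\ve x}^i)$ that minimizes $\Phi$, with load $\bar{\ve y}$, and let $(\ve x^i)$ be a profile with load $\ve y$ that does not. Form the matrix whose columns are the nonzero vectors $\bar{\ve x}^i-\ve x^i$ and the columns of $-I_n$. Its kernel contains $(1,\ldots,1,\bar{\ve y}-\ve y)$. This vector is a sign-compatible sum of Graver basis elements. For a matrix with $n$ rows and entries $0,\pm1$, these have $1$-norm at most $(2n+1)^n$ \cite{EHK}. So the $l$-th summand describes at most $q$ players who switch to $\bar{\ve x}^i$, together with the resulting change $\ve g^l$ of the load. The $\ve g^l$ are sign-compatible and $c$ is separable convex, hence
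\[
\sum_l\left(c(\ve y+\ve g^l)-c(\ve y)\right)\leq c(\bar{\ve y})-c(\ve y)<0 .
\]
Thus one summand is a $q$-move. Repeat until $\Phi$ is minimal. \eoproof

This argument reaches a global optimum, which is more than an equilibrium requires. It is natural to hope that moves of single players, or Graver basis elements involving few players, reach some equilibrium about as fast. We show that they do not, however the moves are selected.

Put $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*a$ be the least $j$ with $\tow(j)\geq a$. Logarithms are binary. In Section \ref{Section: bounds} we construct, for large $n$ and all sufficiently large $N$, a game and a profile from which every $1$-path has at least $\tow(\Omega(n))\cdot N$ moves. For $q$-paths the bound is $\tow(\Omega(n/\log 2q))\cdot N/q$, provided that $n/\log 2q$ exceeds a constant. Moreover, the trivial bound $(N+1)^n$ for $1$-paths has an exponent of the right order as soon as $n\geq C\log^*N$ and $N\geq n^C$.

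The closest earlier results are those of Fabrikant, Papadimitriou and Talwar \cite{FPT} and of Ackermann, R\"oglin and V\"ocking \cite{ARV}, who give congestion games in which all improvement paths from some profile are exponentially long. There $N$ is polynomial in $n$, so the lengths are at most $2^{n^{O(1)}}$. For singleton and matroid strategy sets, best responses converge in polynomially many moves \cite{IMNSS,ARV}. Berstein and Onn \cite{BO} show that Graver basis elements of $N$-fold matrices can involve exponentially many blocks; this concerns certificates of optimality and gives no bound on paths to an equilibrium. Parameterized bounds for other local search problems appear in \cite{GHKM}, and a doubly exponential bound for fictitious play in potential games appears in \cite{APPS}. We know of no earlier non-elementary lower bound for improvement paths in congestion games.

\section{Closed walks for convex cost functions}

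A \emph{walk} in $\Z^m$ has steps in $\{-1,0,1\}^m$. The \emph{slopes} of a separable function $f=\sum f_j$ are the numbers $f_j(z+1)-f_j(z)$. A \emph{staircase of ratio $a$} is a closed walk of some length $L\geq1$, together with a separable convex function with positive slopes that strictly falls at all but at most $L/a$ steps. We aim at staircases of ratio $a$ in dimension $O(\log^*a)$.

They are built from gears. A \emph{$\rho$-gear} is a closed walk whose steps are labelled \emph{in}, \emph{out}, \emph{plain} or \emph{exempt}, with $\rho$ times as many out-steps as in-steps, and with the following property. Give the price $\alpha$ to in-steps, $\beta$ to out-steps and $0$ to plain steps. Then for all real $\alpha,\beta,\sigma$ with $\alpha+\rho\beta<0$ there is a separable convex $f$, with all slopes at least $\sigma$, such that
\[
(\text{change of }f)+(\text{price})<0
\]
at every step that is not exempt.

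Without convexity, three coordinates and $O(\log\rho)$ linear pieces would give a $\rho$-gear. We shall make these pieces convex and compensate for the change by gears of ratio $O(\log\rho)$. Nesting devices that realize ever larger ratios is familiar from the tower lower bound for Petri nets \cite{CLLLM}; the issue here is to do so under a convex function.

Let $T_0=2^{17}$. Put $h(T)=0$ for $T\leq T_0$ and $h(T)=1+h(3\lfloor\log T\rfloor+3)$ otherwise. Then $h(T)=O(\log^*T)$.

\begin{lemma}\label{Lemma: gear}
Let $T\geq2$, $1\leq\rho\leq T$ and $b\geq1$ be integers, and let $h=h(T)$. There is a $\rho$-gear in dimension $T_0+1+4h$ with exactly $b^h$ in-steps, at most $T^2b^h$ steps in all, and at most $T^2b^{h-1}$ exempt steps.
\end{lemma}

\boproof If $h=0$, walk cyclically through $\rho+1$ unit vectors, with one in-step and $\rho$ out-steps. Choose the coefficients of a linear $f$ so that change plus price equals $(\alpha+\rho\beta)/(\rho+1)$ at each step, and add a large constant to all coefficients.

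Now let $h\geq1$. Put $R=\lfloor\log T\rfloor+1$ and write $\rho=\sum_{i<R}\rho_i2^i$ in binary. We first define a closed walk in coordinates $X,Y,Y'$, the \emph{skeleton}. The range of $X$ consists of consecutive pieces $0,\ldots,R$, and the ranges of $Y$ and $Y'$ of pieces $0,\ldots,R-1$. Piece $i$ has length $2^i$. Starting from the origin, take
\begin{enumerate}
\item one in-step $(1,0,0)$;
\item for $i=0,\ldots,R-1$, first $2^i$ steps $(1,1,0)$ and then $2^i$ steps $(1,0,1)$, which cross piece $i+1$ of $X$ and piece $i$ of $Y$ and of $Y'$;
\item $2^R$ steps $(-1,0,0)$;
\item for $i=R-1,\ldots,0$, a further $2^i$ steps $(-1,-1,-1)$, which cross piece $i$ of all three coordinates and are out-steps if $\rho_i=1$.
\end{enumerate}
The remaining steps are plain. There are $\rho$ out-steps and $M=2(2^{R+1}-1)<8T$ steps in all. Call the steps in 1 and 2 \emph{forward} and the others \emph{backward}. Give piece $i$ the weight $i+1$, and give a step the total weight $r$ of the pieces in which it moves. Then $1\leq r\leq3R$. Every unit interval is crossed once in each direction, so the forward and the backward steps have the same total weight.

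\emph{The walk.} By induction, for each $r\leq3R$ there is an $r$-gear in dimension $m'=T_0+1+4(h-1)$ with $b^{h-1}$ in-steps, at most $L'=(3R)^2b^{h-1}$ steps, and at most $L'/b$ exempt steps. The new gear has these $m'$ \emph{inner} coordinates and four \emph{outer} coordinates $X,Y,Y',Z$.

For $s=1,\ldots,M$, let $r$ be the weight of the $s$-th skeleton step. Translate the $r$-gear into the box $[sL',(s+1)L']^{m'}$ and run through it $b$ times. At each of its in-steps, also perform the skeleton step on $X,Y,Y'$, and use the label of the skeleton step. At each of its out-steps, also change $Z$, by $-1$ if the skeleton step is forward and by $+1$ if it is backward, and use the label plain. Its plain and exempt steps keep their labels. Finally, connect the starting points of the $M$ small gears cyclically by exempt steps in the inner coordinates. This takes at most $3ML'$ steps.

Thus $X,Y,Y'$ follow the skeleton dilated by $b^h$, and $Z$ changes by $\mp rb^h$ per skeleton step. The walk is closed and has $b^h$ in-steps and $\rho b^h$ out-steps. It has at most $4MbL'$ steps, of which at most $4ML'$ are exempt. The stated bounds follow, because $32(3R)^2\leq T$ for $T>T_0$.

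\emph{The function.} Given $\alpha,\beta,\sigma$, put $\varepsilon=-(\alpha+\rho\beta)/M>0$. Define slopes $\xi_i$ on piece $i$ of $X$, and $\eta_i$ on piece $i$ of $Y$ and $Y'$, recursively by
\[
\xi_0+\alpha=-\varepsilon,\qquad -\xi_i-2\eta_i+\rho_i\beta=-\varepsilon,\qquad \xi_{i+1}+\eta_i=-\varepsilon .
\]
Change plus price is then $-\varepsilon$ at the skeleton steps in 1, 2 and 4. Its sum over the whole skeleton is $\alpha+\rho\beta=-M\varepsilon$, so it is also $-\varepsilon$ at each of the identical steps in 3.

On the dilated pieces use the slopes $\xi_i+(i+1)\Lambda$ and $\eta_i+(i+1)\Lambda$, and give $Z$ the slope $\Lambda$. For large $\Lambda$ this outer function is convex with slopes at least $\sigma$.

Consider the $r$-gear of a forward skeleton step. At each of its in-steps, the change of the outer function plus the price is $\alpha'=-\varepsilon+r\Lambda$. At each of its out-steps it is $\beta'=-\Lambda$. For a backward step we have $\alpha'=-\varepsilon-r\Lambda$ and $\beta'=\Lambda$. In both cases $\alpha'+r\beta'<0$. So the small gear provides an inner function on its box for which the required inequalities hold. Choose these functions in the order $s=1,\ldots,M$, each with slopes at least $\sigma$ and at least all slopes used in earlier boxes. Their slopes then fit together to one convex function in each inner coordinate. Extend all functions linearly beyond the ranges used. \eoproof

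For an integer $a\geq2$, take $\rho=T=2a$, $b=T^2$, $\alpha=-1$, $\beta=0$ and $\sigma=1$. Then $f$ falls at all but at most $2b^h$ of more than $2ab^h$ steps. Hence there is a staircase with
\begin{equation}\label{Equation: first staircase}
\text{ratio }a,\qquad\text{dimension }O(\log^*a),\qquad\text{length at most }(2a)^{O(\log^*a)}.
\end{equation}
Next we put $k$ copies of a staircase in series, so that the falling steps of one copy pay for the rising steps of the next. The copies share their coordinates, and each needs just one new coordinate $z_i$ as a store.

\begin{lemma}\label{Lemma: rounds}
Let $k,w\geq1$ be integers, and let a staircase of ratio $a=(2k+1)w+1$, dimension $m$ and length $L$ be given. Put $P=(2k+1)L$ and $D=(w+1)P$. There are sequences $W_1,\ldots,W_k$ of $D$ steps each, in coordinates $(\ve y,\ve z)\in\Z^m\times\Z^k$, and a number $K$, with the following properties.
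\begin{itemize}
\item[(a)] Started at $\ve y=\ve 0$, the sequence $W_i$ keeps $\ve y$ in $[0,kL]^m$ and returns it to $\ve 0$. Of its steps, $P$ decrease $z_i$. If $i>1$, the other $wP$ increase $z_{i-1}$. No other change of $\ve z$ occurs.
\item[(b)] For every $\nu\geq K$ there are $\mu\geq1$ and a separable convex $F(\ve y,\ve z)$ with positive slopes, linear in $z_i$ with slope $\nu\mu^i$, that falls by at least $2$ at every step of the walks in (a). In a step of $W_i$, the increasing coordinates raise $F$ by at most $K\mu^i$ in total.
\end{itemize}
\end{lemma}

\boproof Translate the staircase into $[0,L]^m$ and scale its function so that it falls by at least $1$ whenever it falls. Let $\bar\sigma$ be the largest slope in this box, and put $K=m\bar\sigma+2$. Place copy $i$ in $[(i-1)L,iL]^m$ and multiply its slopes by $\mu^i$. We take $\mu\geq\nu+2$ so large that the resulting function of $\ve y$ is convex, and we add $\sum_i\nu\mu^iz_i$.

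Let $W_i$ go monotonically from the origin to the starting point of copy $i$, run through this copy $a$ times, and go back. Pad each of the two trips to $kL$ steps with zero steps. Let $z_i$ decrease on both trips, and on $L$ further steps that include all those at which the staircase does not fall. There remain $(a-1)L=wP$ steps, and these increase $z_{i-1}$ if $i>1$.

A step of the first kind changes $F$ by at most $(m\bar\sigma-\nu)\mu^i\leq-2$, and a step of the second kind by at most $-\mu^i+\nu\mu^{i-1}\leq-2$. The increasing coordinates contribute at most $m\bar\sigma\mu^i+\nu\mu^{i-1}\leq K\mu^i$. \eoproof

We use this lemma twice. Its first use is to shorten the staircases in (\ref{Equation: first staircase}).

\begin{theorem}\label{Theorem: staircase}
For every integer $a\geq2$ there is a staircase of ratio $a$, dimension $O(\log^*a)$ and length $a^{O(1)}$.
\end{theorem}

\boproof Put $k=\log^*a$ and $w=\lceil a^{1/k}\rceil\geq2$, so that $a\leq w^k\leq2^ka$. By (\ref{Equation: first staircase}), there is a staircase of ratio $(2k+1)w+1$, dimension $m=O(k)$ and length $L\leq(8kw)^{O(k)}=a^{O(1)}$. Apply Lemma \ref{Lemma: rounds}. Let $V_1=W_1$, and let $V_i$ be $W_i$ followed by $w$ copies of $V_{i-1}$. By induction, the only net effect of $V_i$ is to lower $z_i$ by $P$.

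Delete the coordinate $z_k$ from $V_k$ and from $F$. This leaves a closed walk in $\Z^{m+k-1}$ on which the function falls at all but at most $P$ steps. Its length $D(1+w+\cdots+w^{k-1})$ lies between $w^kP$ and $3w^kP$. \eoproof

\section{Simulation of counter machines}

A falling walk is not yet an improvement path. Its steps must be carried out by players, and no coalition may find a shortcut. We arrange this for a general kind of machine. As in \cite{SV}, one distinguished player will control who may move.

A \emph{machine} has counters $\ve y\in\Z^d$, one of which, $\tau$, is called the \emph{dial}. It also has a directed graph without loops, possibly with parallel arcs, whose nodes are its \emph{states}. Every arc carries a \emph{label}, which is $\ve 0$ or a unit vector with a sign, and a \emph{guard} of the form $y_j\in G$, for any one counter $j$ and any set $G\subseteq\Z$. The \emph{size} $S$ is the total number of counters, states and arcs.

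In a configuration $(p,\ve y)$, an arc leaving the state $p$ is \emph{enabled} if its guard holds. Taking it adds its label to $\ve y$. A \emph{run} is a finite sequence of configurations with nonnegative counters in which the last has no enabled arc, and every other has exactly one, leading to the next. An \emph{energy} for a run is a function
\[
E(p,\ve y)=f(\ve y)+\gamma(p)+\theta(p,\lfloor\tau/2\rfloor),
\]
with $f$ separable convex and with arbitrary $\gamma,\theta\geq0$, such that
\begin{itemize}
\item[(E1)] $\theta(p,\cdot)=0$ at both ends of every arc that changes the dial;
\item[(E2)] $E$ strictly falls at every step of the run;
\item[(E3)] when the dial goes from $\tau$ to $\tau+1$, the energy falls by more than
\[
48S\sum_{0\leq t\leq\tau/2}\max_p\theta(p,t).
\]
\end{itemize}

\begin{lemma}\label{Lemma: simulation}
Let a machine of size $S$ have a run of $J\geq1$ steps that admits an energy, and let $Y_j$ be the largest value of counter $j$ in this run. For every integer $q\geq1$ there are a game with $O(S\log2q)$ elements and at most $8q(S+1+\sum_jY_j)$ players, and a profile from which every $q$-path has at least $J$ moves. All players but one have two strategies.
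\end{lemma}

\boproof A \emph{form} is an integer constant plus a sum of contributions of the players, where the contribution of each player depends on his strategy and takes its values either in $\{0,1\}$ or in $\{0,-1\}$. Sums and differences of forms on disjoint sets of players are forms. Up to a constant, every form can be made the load of an element.

A \emph{term} is $\varphi(\omega)$ for a form $\omega$ and a convex function $\varphi$ on $\Z$. For large $\Lambda$ it is the sum of $\varphi(\omega)+\Lambda\omega$ and $\Lambda\cdot(-\omega)$, which are increasing convex functions of the forms $\omega$ and $-\omega$ on their finite ranges. So each term needs two elements, and it suffices to write $\Phi$, up to a constant, as a sum of $O(S\log2q)$ terms.

\emph{Wheels.} Let $\ell=\lceil\log q\rceil$ and $Q=2^\ell$. A \emph{wheel} consists of $\ell+4$ classes of players, who have the strategies on and off. Let $a_1,\ldots,a_4,b_1,\ldots,b_\ell$ count the players who are on in these classes, and let $s$ be the sum of all counts. Call $u=a_1+\cdots+a_4$ the \emph{position} of the wheel, and consider the forms
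\[
r_0=1-a_1+a_4,\qquad r_i=a_i-a_{i+1}\quad(i=1,2,3),
\]
\[
\delta_i=b_i-(u+b_1+\cdots+b_{i-1})\quad(i=1,\ldots,\ell).
\]
The wheel is \emph{proper} if all these forms lie in $\{0,1\}$. In that case $r_i$ is the indicator of $u\equiv i\pmod 4$, and
\[
s=Qu+\sum_i2^{\ell-i}\delta_i,\qquad a_i=\left\lfloor\frac{u+4-i}4\right\rfloor,\qquad b_i=\left\lceil\frac{\lfloor s/2^{\ell-i}\rfloor}2\right\rceil .
\]
Conversely, these formulas give a proper vector of counts for each $s\geq0$. The counts are nondecreasing in $s$ and sum to $s$, so a single player can change $s$ by $\pm1$ and keep the wheel proper. On the other hand $u=\lfloor s/Q\rfloor$, so $q$ players who keep it proper change $u$ by at most $1$.

Each counter $j$ gets a wheel whose class sizes are the counts for $s=Q(4Y_j+3)$. We read $y_j$ from it as the form $a_2=\lfloor(u+2)/4\rfloor$. Each state and each arc gets a wheel whose class sizes are the counts for $s=3Q$, and there is one further such \emph{idle} wheel.

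\emph{Tracks.} The \emph{rest point} of $(p,\ve y)$ is the vector of positions with $2$ on the wheel of $p$, with $4y_j$ on the wheel of counter $j$, and with $0$ elsewhere. Let $e$ be an arc from $p$ to $p'$ that changes counter $j$. For $\ve y\in\Z^d$, its \emph{track} $\ve u_0,\ldots,\ve u_{12}$ starts at the rest point of $(p,\ve y)$ and consists of six legs of two unit steps each:
\[
e\text{ up},\qquad j\text{ turns},\qquad p\text{ down},\qquad p'\text{ up},\qquad j\text{ turns},\qquad e\text{ down}.
\]
Here $j$ turns in the direction of the label. For the label $\ve 0$, the second leg raises the idle wheel and the fifth lowers it. The track ends at the rest point of the configuration to which $e$ leads. A point of index $1,\ldots,11$ has the wheel of $e$ raised, and one checks from the six legs that it determines its track and its index.

The last player is the \emph{referee}. His strategies are the pairs $(e,i)$ with $1\leq i\leq12$. The total number of players is then as claimed. A profile is \emph{legal} if all wheels are proper and, for the strategy $(e,i)$ of the referee, the positions agree modulo $4$ with the point $\ve u_{i-1}$ or the point $\ve u_i$ of the tracks of $e$. We then say that it is at \emph{stage} $\kappa=2i-1$ or $\kappa=2i$ of $e$, respectively. Only wheels of counters can exceed position $3$, so a legal profile lies on a track of $e$, at index $\lfloor\kappa/2\rfloor$.

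A stage is \emph{late} if its index is at least $9$, or if its index is at least $4$ and the label is not negative. Otherwise it is \emph{early}. The value $y_j$ read from the wheel changes exactly on passing from early to late. The \emph{state} of a stage is $p$ if it is early and $p'$ if it is late. So every legal profile has a configuration. The \emph{rank} of a stage is $24-\kappa$ if it is early and $48-\kappa$ if it is late; it lies in $[0,40]$.

Suppose that two legal profiles differ in at most $q$ players. We claim that
\begin{itemize}
\item[(A)] they have the same configuration and indices in $\{0,1,11,12\}$, or
\item[(B)] they lie on the same track, at indices in $\{1,\ldots,11\}$ differing by at most $2$.
\end{itemize}
Indeed, their points differ by at most $1$ in every coordinate, so they agree wherever they have the same parity. A point of even index has only even coordinates. A point of odd index has exactly one odd coordinate, and its two neighbours on the track arise by changing that coordinate by $\pm1$. Hence there is a point of even index that each of the two equals or neighbours on its own track: if the two points are distinct, take in each coordinate the even one of their values. If it is a rest point we have (A), and otherwise (B).

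\emph{Costs.} The indicator of any set of strategies of the referee is a form. Write $z^+=\max(0,z)$. On legal profiles, the indicator of a stage is $\omega^+$, where $\omega=\chi+r-1\in\{-1,0,1\}$, the form $\chi$ indicates the strategy $(e,i)$, and $r$ is a residue form of the wheel that moves from $\ve u_{i-1}$ to $\ve u_i$. With parameters $\varepsilon,\Omega>0$, let $\Phi$ be the sum of the following terms.
\begin{enumerate}
\item For each form $r_i$ or $\delta_i$ of each wheel, take $\Omega$ times its distance from $[0,1]$. For each residue form $r$, take $\Omega(\chi+r-1)^+$, where $\chi$ indicates the strategies of the referee that exclude this residue. These terms vanish on legal profiles and sum to at least $\Omega$ on all others.

\item Take the terms $f_j(y_j)$. For each stage, with state $p$, take $(\gamma(p)+\varepsilon\cdot\mathrm{rank})\,\omega^+$.

\item For each stage whose state $p$ has $\theta(p,\cdot)\neq0$, take
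\[
\varphi(\tau+\omega)+\varphi(\tau-1-\omega),\qquad\text{where }\varphi(z)=\sum_{t\geq0}\theta(p,t)(z-2t)^+ .
\]
By (E1), $\omega$ does not involve the wheel of the dial, so both arguments are forms. For $\omega\in\{-1,0,1\}$ the sum equals $\varphi(\tau)+\varphi(\tau-1)+\theta(p,\lfloor\tau/2\rfloor)\,\omega^+$. Let $\Psi(\tau)$ be the total of $\varphi(\tau)+\varphi(\tau-1)$ over these at most $24S$ stages. Then $\Psi(\tau+1)-\Psi(\tau)$ is nonnegative and at most the quantity in (E3). Thus $E+\Psi$ strictly falls along the run.

\item For each arc $e$, with guard $y_j\in G$, let $\chi$ indicate the strategies $(e,1)$ and $(e,2)$. Take $50\varepsilon\,(\varphi(y_j+\chi)+\psi(y_j+1-\chi))$, where
\[
\varphi(z+1)-\varphi(z)=z+[z\notin G],\qquad\psi(z+1)-\psi(z)=z,
\]
and brackets denote an indicator. Both functions are convex. The sum is $\varepsilon$ times a function of $y_j$, plus the \emph{fine} $50\varepsilon\chi\,[y_j\notin G]$.

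\item For each wheel, let $\chi_\uparrow$ and $\chi_\downarrow$ indicate that the unit step chosen by the referee moves this wheel up or down. Take
\[
\frac{\varepsilon}{Q}\sum_{i=1}^\ell2^{\ell-i}\left((\chi_\uparrow-\delta_i)^++(\chi_\downarrow+\delta_i-1)^+\right).
\]
Call the total of these terms the \emph{drive}. On legal profiles it lies in $[0,\varepsilon)$. It falls when $s$ moves in the chosen direction on the chosen wheel and $u$ stays fixed.
\end{enumerate}
These are $O(S\log2q)$ terms. On legal profiles,
\[
\Phi=E+\Psi+\varepsilon\,\Gamma(\ve y)+\varepsilon\cdot\mathrm{rank}+\mathrm{fine}+\mathrm{drive},
\]
where $\Gamma$ does not depend on $\varepsilon$. Choose $\varepsilon$ so small that the sum of the last four summands varies by less than the smallest fall of $E+\Psi$ along the run. Then choose $\Omega$ so large that every illegal profile is more expensive than every legal one.

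\emph{Paths.} Call a legal profile \emph{good} if its track belongs to a step of the run, or if its index is $11$ or $12$ and its configuration belongs to the run. A good profile pays no fine. We start at stage $1$ of the first step.

A $q$-move from a good profile leads to a legal one, and we show that this is good again. In case (A) the new profile pays no fine, since a fine outweighs rank and drive. So it has index $11$ or $12$, or its arc is the enabled one. In case (B) there is nothing to show if the track belongs to the run. If it does not, the old index is $11$ and the new index is at least $9$. Both stages are then late, with the same configuration. The rank cannot rise, so the new index is $11$. In every case the configuration advances by at most one step of the run.

It remains to find a $1$-move at every good profile whose configuration is not the last. If $\kappa$ is odd, one player moves $s$ on the chosen wheel in the chosen direction; the class sizes permit this. It lowers the drive, or it leads to stage $\kappa+1$ and lowers the rank or $E+\Psi$. If $\kappa<24$ is even, the referee passes from $(e,i)$ to $(e,i+1)$. If $\kappa=24$, he passes to $(e',1)$ for the enabled arc $e'$. Both changes keep the configuration, incur no fine, and lower the rank. So every $q$-path passes through the whole run. \eoproof

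\section{Lower bounds for improvement paths}\label{Section: bounds}

We now let a machine perform the walks of Lemma \ref{Lemma: rounds}, with the dial pointing to the current step. Raising the dial is expensive by (E3). We therefore repeat every step many times before the dial moves on.

\begin{theorem}\label{Theorem: main}
There is an absolute constant $C$ with the following property. For all integers $k,q\geq1$, $v\geq2$ and $N\geq q(kv)^C$, there are a game with $N$ players and at most $C(k+\log^*v)\log2q$ elements, and a profile from which every $q$-path has at least
\[
\frac{v^kN}{64\,q}
\]
moves. All players but one have at most two strategies.
\end{theorem}

\boproof Put $w=2v$. Theorem \ref{Theorem: staircase} gives a staircase of ratio $(2k+1)w+1$, dimension $m=O(k+\log^*v)$ and length $L=(kv)^{O(1)}$. Let $P,D,K$ and $W_1,\ldots,W_k$ be as in Lemma \ref{Lemma: rounds}. Write the steps of $W_i$, in their order, as $\ve g^{iD},\ve g^{iD-1},\ldots,\ve g^{(i-1)D+1}$, and let $\ve g^t=\ve 0$ for all other $t$. Put $H=2kD$ and $Z=\lfloor N/(16q)\rfloor$.

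The machine has the counters $\ve y$, $\ve z$, $\lambda$ and $\tau$. It starts with $z_k=Z$ and all others zero, and it executes the following program, in which every increase or decrease is by one.
\begin{enumerate}
\item Find the least $i$ with $z_i\geq2HP$. Stop if there is none.
\item While $\tau<2iD$, decrease $z_i$ and then increase $\tau$.
\item Let $t=\lfloor\tau/2\rfloor$. Sweep through the coordinates $j$ of $(\ve y,\ve z)$ and decrease those with $g^t_j=-1$. Sweep through them again and increase those with $g^t_j=1$. Increase $\lambda$. Repeat this line until $\lambda=H$.
\item While $\lambda>0$, decrease $\lambda$. Then decrease $\tau$ twice. If $\tau$ is not a multiple of $2D$, go to line 3.
\item While $\tau>0$, decrease $\tau$. Then go to line 1.
\end{enumerate}
Every test concerns a single counter; in particular, the tests on $g^t_j$ are guards on $\tau$. Lines 1 and 2 need $O(1)$ states for each $i$, and each sweep is a chain with two parallel arcs per coordinate. Loops of the graph are subdivided by arcs with label $\ve 0$. Thus $S=O(m+k)$.

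\emph{The run.} Call one execution of lines 2--5 a \emph{round of type $i$}. It performs every step of $W_i$ exactly $H$ times. It takes $HP+2iD\leq2HP$ units from $z_i$ and, if $i>1$, adds $2vHP$ units to $z_{i-1}$. So the counters stay nonnegative and the program stops. A round of type $i+1$ begins only when $z_i<2HP$. Hence all counters except $z_k$ are bounded by $(kv)^{O(1)}$.

Let $n_i$ be the number of rounds of type $i$. For large $C$ we have $Z\geq4HP$. At the end all $z_i$ are below $2HP$. This gives $n_k\geq Z/(4HP)$, and $n_{i-1}>vn_i-1$, that is, $n_{i-1}\geq vn_i$. Every round has at least $HD\geq2vHP$ steps. The run therefore has
\[
J\geq v^{k-1}\cdot\frac{Z}{4HP}\cdot2vHP=\frac{v^kZ}2\geq\frac{v^kN}{64\,q}
\]
steps.

\emph{The energy.} Put $\nu=48SkD(K+2)+3$, and take $\mu$ and $F$ from Lemma \ref{Lemma: rounds}(b). Interpolate the summands of $F$ linearly and let
\[
f=H\cdot F(\ve y/H,\ve z/H)+\lambda+\tau .
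\]
During the $H$ repetitions of $\ve g^t$, each coordinate stays in one linear piece of $f$. So the amount by which a decrease or an increase in line 3 changes $f$ depends only on $t$ and on the coordinate. For $1\leq t\leq kD$, let $U_t$ be $2$ plus the total spent on the increases in one second sweep. By Lemma \ref{Lemma: rounds}(b), the first sweep releases at least $U_t$, and $U_t\leq(K+2)\mu^i$ for $t\leq iD$.

At a state of the first sweep, let $\theta(p,t)$ be the minimum of $U_t$ and the amount released so far. At a state of the second sweep, let it be $U_t$ minus the amount spent so far. The two definitions agree where the sweeps meet. The value is $0$ before the first sweep and $2$ after the second. Elsewhere let $\theta=0$. Then (E1) holds. Let $\gamma=\nu\mu^i$ at the state between the two operations of line 2 for the index $i$, and $\gamma=0$ elsewhere.

With these choices $E$ never rises along the run. It falls by at least $1$ on every arc that changes $\lambda$ or $\tau$, and by $\nu\mu^i-1$ when line 2 raises the dial. Every directed cycle of the machine contains an arc that changes $\lambda$ or $\tau$. So we can add to $\gamma$ a function with values in $[0,1/2]$ that strictly falls along all other arcs. This gives (E2). When line 2 raises the dial we have $\tau<2iD$, and $E$ falls by at least
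\[
\nu\mu^i-2>48S\cdot kD\cdot(K+2)\mu^i ,
\]
which gives (E3).

Lemma \ref{Lemma: simulation} now yields a game with $O((k+\log^*v)\log2q)$ elements. For large $C$, it has at most $8qZ+q(kv)^{O(1)}\leq N$ players. Fill up with players whose only strategy is $\ve 0$. \eoproof

\begin{corollary}\label{Corollary: bounds}
There is an absolute constant $C'$ such that the following holds for all integers $n,q\geq1$, where $r=n/\log2q$.
\begin{itemize}
\item[(a)] If $r\geq C'$, then for all sufficiently large $N$ some game with $n$ elements and $N$ players has a profile from which every $q$-path has at least $\tow(\lfloor r/C'\rfloor)\cdot N/q$ moves.
\item[(b)] If $N\geq2$, $N\geq(qn)^{C'}$ and $r\geq C'\log^*N$, then some game with $n$ elements and $N$ players has a profile from which every $q$-path has at least $N^{r/C'}$ moves.
\end{itemize}
\end{corollary}

\boproof Let $C'$ be large compared with $C$. We apply Theorem \ref{Theorem: main} and add unused elements. For (a), take $k=1$ and $v=64\tow(\lfloor r/C'\rfloor)$. Then $\log^*v\leq r/C'+O(1)$, and so $C(k+\log^*v)\leq r$.

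For (b), take $k=\lfloor r/(2C)\rfloor$ and $v=\lfloor N^{1/(2C)}\rfloor\geq2$. Again $C(k+\log^*v)\leq r$. Moreover $qk^C\leq\sqrt N$, so that $N\geq q(kv)^C$. Since $N\geq64q$, the number of moves is at least $v^k\geq N^{r/(16C^2)}$. \eoproof

For fixed $q$, and in the range of part (b), the worst case length of a shortest $q$-path is thus $N^{\Theta(n)}$. Part (a) concerns the fixed matrices of \cite{HOW}. If $\log2q\leq n/(2C'\log^*n)$, it forces at least $\tow(2\log^*n)/2^n$ moves per player, which eventually exceeds every fixed iterate of the exponential function of $n$. Together with Theorem \ref{Theorem: Graver}, this shows that the coalition size needed to guarantee an elementary number of moves per player lies between $2^{\Omega(n/\log^*n)}$ and $2^{O(n\log n)}$.

The costs need not have long encodings. Their convexity and monotonicity, and all comparisons between values of $\Phi$, are homogeneous linear conditions with coefficients $0,\pm1$ on the $nN$ delays. By Cramer's rule, the same conditions are met by integer delays with $O(nN\log(nN))$ bits. The costs are, however, tailored to the construction, and we claim nothing for special families such as polynomials of bounded degree. Nor do we prove an upper bound that matches the tower in part (a).

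\end{document}
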